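# Regression trees without sign contradictions

Claude

*Autonomous unpublished manuscript*

A coefficient in a multiple regression can have the opposite sign to the correlation between its predictor and the response. We ask how large a piecewise linear regression tree must be if this is forbidden in every leaf. Consider a fixed number $d\ge2$ of standardized normal predictors whose correlation matrix has eigenvalues at least $\lambda$, where $\lambda\le1/2$, and a linear regression function with coefficients bounded by one. We prove that the worst-case number of leaves needed for root mean squared error $\varepsilon$ has the exact order $\varepsilon^{-\gamma}\max(\varepsilon,\sqrt\lambda)^{-(d-1-\gamma)}$, where $\gamma=\lfloor d^2/4\rfloor/(d+1)$. If splits on one linear combination are allowed, $21d/\lambda$ leaves suffice with no error. For regression functions of Hölder smoothness $1<s\le2$ on a cube, and predictor densities bounded away from zero with Hölder smoothness $\alpha$, the constraint leaves the worst-case order of the tree size unchanged if and only if $\alpha\ge s-1$. In that case an estimate with no sign contradictions in the sample attains the minimax rate.

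Keywords: Collinearity, interpretability, piecewise linear, regression tree, sign reversal

## 1. Introduction

"Oh no! I got the wrong sign! What should I do?" is the title of an article by Kennedy (2005), and most users of regression have asked the same question. Kim *et al.* (2007) point to an instance in the Boston housing model of Harrison and Rubinfeld (1978). Distance to employment centers is positively correlated with house price but has a negative coefficient. For access to highways the signs are the other way round. The model and the scatterplots appear to contradict each other.

Kim *et al.* respond by partitioning the data with a tree and allowing only one or two regressors in each leaf. With one regressor there can be no contradiction. With two, as they acknowledge, the problem returns. But limiting the number of regressors is an indirect remedy. We could allow any number of regressors and require only that each coefficient have the sign of the corresponding correlation within its leaf. We call such a tree *concordant*.

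How large must a concordant tree be to predict well? We give three answers.

(i) For the normal linear model with $d$ fixed, we find the exact worst-case order of the number of leaves, jointly in the error $\varepsilon$ and the degree of collinearity. If collinearity is bounded, the order is $\varepsilon^{-\gamma}$, where
$$\gamma=\frac{\lfloor d^2/4\rfloor}{d+1}.$$
For large $d$, this exponent is about a quarter of that required by one- or two-regressor trees (Table 1). If collinearity is unrestricted, concordant trees need the same order of leaves as one-regressor trees.

(ii) In the same model, splits on individual predictors can require a number of leaves exponential in $d$, even for fixed relative error and mild collinearity. Splits on a single linear combination remove every contradiction with a number of leaves linear in $d$.

(iii) For nonlinear regression functions with between one and two derivatives, we find exactly how smooth a positive predictor density must be for concordance to cost only a constant factor. Below this threshold we find the exact cost when there are two predictors.

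**Table 1.** Power of $1/\varepsilon$ in the worst-case number of leaves, for the normal linear model with bounded collinearity

| Type of tree | General $d$ | $d=3$ | $d=5$ | $d=13$ |
|---|---|---|---|---|
| One regressor (lower bound) | $d-1$ | 2 | 4 | 12 |
| Two regressors (lower bound) | $d-2$ | 1 | 3 | 11 |
| Concordant (exact) | $\gamma$ | 1/2 | 1 | 3 |

Section 2 gives the basic construction and relates it to earlier work. Section 3 analyzes an example in which it cannot be improved. Section 4 proves the main theorems, which concern population covariances. Section 5 treats estimation from a sample, and Section 6 concludes.

## 2. Regression tree method

Let $\mathbf X=(X_1,\dots,X_d)$, with $d\ge2$, and let $g(\mathbf x)=E(Y\mid\mathbf X=\mathbf x)$. Except in Section 4.2, all splits have the form $X_j\le x$, so each node $t$ is a rectangle. We denote its side lengths, which may be infinite, by $h_1,\dots,h_d$. A subscript $t$ means conditioning on $\mathbf X\in t$. Write
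$$v_j=\operatorname{var}_t(X_j),\qquad r_j=\operatorname{cov}_t(X_j,Y)=\operatorname{cov}_t\{X_j,g(\mathbf X)\}.$$

A model $a_0+\sum_ja_jx_j$ is *concordant* in $t$ if $a_jr_j>0$ for every $j\ge1$ with $a_j\ne0$. A tree $f$ is concordant if all its leaf models are. Its *error* is $[E\{f(\mathbf X)-g(\mathbf X)\}^2]^{1/2}$, the square root of its excess prediction mean squared error. Constants and simple linear least squares fits are always concordant. The best concordant model in a node is the ordinary least squares fit on the regressors that it retains, so requiring least squares fits would not change our results.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d$, and in Sections 4.3 and 5 also on the smoothness indices.

Suppose that $g(\mathbf x)=\boldsymbol\beta^T\mathbf x$ with $b_k=|\beta_k|\le1$. Consider a rectangle with sides at most $\delta$ on which the density of $\mathbf X$ is proportional to $e^U$, where $U$ is twice continuously differentiable and $|\partial_j\partial_kU|\le\delta^{-2}$ for $j\ne k$. A weak predictor can be handled in two ways. We can omit it, after splitting on it until its effect is negligible. Or we can keep it, after splitting on the stronger predictors until they no longer mask it. Given a tolerance $0<\xi\le1$, the following steps balance these two costs.

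*Step 1.* Order the predictors so that $b_1\ge\dots\ge b_d$. If $b_1\le\xi$, use the value of $g$ at the center of the rectangle and stop.

*Step 2.* Put $u_k=\max\{0,\log(b_k/\xi)\}$. Among the indices with $b_m>\xi$, choose $m$ to minimize
$$K_m(\mathbf u)=\frac12\sum_{k\le m}(u_k-u_m)+\sum_{k>m}u_k.$$

*Step 3.* Divide side $k$ into $\lceil d^2(b_k/b_m)^{1/2}\rceil$ equal parts if $k\le m$, and into $\lceil d^2\max(1,b_k/\xi)\rceil$ equal parts if $k>m$.

*Step 4.* In each resulting leaf, use $g$ with $x_{m+1},\dots,x_d$ replaced by the midpoints of their ranges.

This approach differs from GUIDE (Loh, 2002) and M5 (Quinlan, 1992), which place no constraint on signs. The closest constraint in the literature is that of Chatterjee *et al.* (2025), whose sparse regression preserves the signs of the univariate slopes in a single global model. The use of strata to reduce confounding goes back at least to Cochran (1968). There one variable is the treatment, whereas here every predictor confounds every other. Li and El Gamal (2017) use decompositions into cubes to obtain conditional independence, a much stronger property than concordance. Xu *et al.* (2026) study the accuracy of piecewise constant trees with a given number of leaves. Tan *et al.* (2022) derive lower bounds for such trees from the fact that accurate leaves must have small variances, and we use this idea too. We know of no earlier bounds on the number of leaves needed for agreement of signs.

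The analysis uses a standard covariance identity; see Saumard and Wellner (2018) for closely related formulas. Let $Z$ have finite variance, distribution function $F$, and a density $p_Z$ that is positive on its interval of support. Its Stein kernel is $\tau(z)=E\{(Z-EZ)I(Z>z)\}/p_Z(z)$. Integration by parts gives $\operatorname{cov}\{Z,\phi(Z)\}=E\{\tau(Z)\phi'(Z)\}$ for Lipschitz $\phi$. In particular, $E\tau(Z)=\operatorname{var}(Z)$.

The numerator of $\tau(z)$ equals $F(z)\{1-F(z)\}\{E(Z\mid Z>z)-E(Z\mid Z\le z)\}$. If $p_Z\le B$, the last factor is at least $1/(2B)$, and hence
$$\tau\ge\frac{F(1-F)}{2B^2},\qquad\operatorname{var}(Z)\ge\frac1{12B^2}.\tag{1}$$

**Lemma 1.** *Let $\mathbf X$ have density proportional to $e^U$ in $t$. Assume that $t$ is bounded and $U$ is twice continuously differentiable on its closure, or that $U$ is a negative definite quadratic form. For $j\ne k$, let $\tau_j$ and $\tau_{k|j}$ be the Stein kernels in $t$ of $X_j$ and of $X_k$ given $X_j$, and put*
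$$D_{jk}=E_t(\partial_j\partial_kU\mid X_j,X_k)+\operatorname{cov}_t(\partial_jU,\partial_kU\mid X_j,X_k).$$
*Then*
$$\frac{d}{dx}E_t(X_k\mid X_j=x)=E_t(\tau_{k|j}D_{jk}\mid X_j=x),\qquad\operatorname{cov}_t(X_j,X_k)=E_t(\tau_j\tau_{k|j}D_{jk}).\tag{2}$$

**Proof.** Let $q$ be the density of $(X_j,X_k)$ in $t$. Differentiation under the integral shows that $\partial_j\partial_k\log q=D_{jk}$, and that the derivative in (2) equals $\operatorname{cov}_t(X_k,\partial_j\log q\mid X_j=x)$. Apply the kernel identity first to $X_k$ given $X_j$ and then to $X_j$. The functions involved are Lipschitz. In the normal case this holds because restriction to a convex set does not increase the covariance matrix (Brascamp and Lieb, 1976). ■

The next lemma is the source of the exponent $\gamma$. Let
$$M=\lfloor d/2\rfloor,\qquad u_k^*=\min\left\{1,\frac{M(M+1)}{k(k+1)}\right\},$$
and note that $\gamma=M(d-M)/(d+1)$.

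**Lemma 2.** *If $u_1\ge\dots\ge u_d\ge0$, then $\min_mK_m(\mathbf u)\le\gamma u_1$. Moreover, $\min_mK_m(\mathbf u^*)=\gamma$.*

**Proof.** We have $2(K_{m+1}-K_m)=mu_m-(m+2)u_{m+1}$. At $\mathbf u^*$ this is negative for $m<M$ and zero for $m\ge M$. Since $K_M(\mathbf u^*)=\sum_{k>M}u_k^*=\gamma$, the second claim follows.

For the first claim, choose $m$ at random with $P(m\le i)=W_i=\max(0,2i+1-d)/(d+1)$. If $\mathbf u$ consists of $i$ ones followed by zeros, then $K_m=i-m$ for $m\le i$ and $K_m=i/2$ otherwise. Its expectation is
$$\phi_i=\sum_{l<i}W_l+\frac i2(1-W_i).$$
For $i<M$ we have $\phi_i=i/2\le\gamma$, and $\phi_M=\gamma$. For $i\ge M$ we have $1+W_i=2(i+1)/(d+1)$, so
$$2(\phi_{i+1}-\phi_i)=(i+2)(1+W_i)-(i+1)(1+W_{i+1})=0.$$
Thus every $\phi_i\le\gamma$. A general $\mathbf u$ is a nonnegative combination of these vectors with total weight $u_1$, and $K_m$ is linear. Hence $EK_m(\mathbf u)\le\gamma u_1$. ■

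**Lemma 3.** *Steps 1–4 yield a concordant tree $f$ on the rectangle, with at most $C\xi^{-\gamma}$ leaves and $|f-g|\le d\xi\delta$.*

**Proof.** This is clear if we stop at Step 1. Otherwise $b_kh_k\le\xi\delta$ for $k>m$, which gives the error bound. The number of leaves is at most $(2d^2)^d\exp K_m(\mathbf u)$. An index with $u_m=0$ has $K_m=\frac12\sum_ku_k$, which is no smaller than the value at the last index with $u_m>0$. So Step 2 attains the unrestricted minimum, and Lemma 2 gives $K_m(\mathbf u)\le\gamma\log(1/\xi)$.

Given $X_j$ and $X_k$, each of $\partial_jU$ and $\partial_kU$ varies by at most $(d-2)/\delta$. Hence $|D_{jk}|\le d^2\delta^{-2}$, and (2) gives $|\operatorname{cov}_t(X_j,X_k)|\le d^2\delta^{-2}v_jh_k^2/4$. Step 3 ensures that $b_kh_k^2\le b_m\delta^2/d^4$ for all $k$. Therefore $|r_j-\beta_jv_j|<b_mv_j$, and $r_j$ has the sign of $\beta_j$ for every $j\le m$. ■

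## 3. Equicorrelated predictors

Contradictions are especially hard to remove when the predictors have a nearly constant sum, as the shares of a budget do. Let $\mathbf X$ be normal with zero means, unit variances and common correlation $-\rho$. Suppose that the smallest eigenvalue $\lambda=1-(d-1)\rho$ of its correlation matrix lies in $(0,1/2]$. The density is proportional to $e^U$, where
$$U(\mathbf x)=-\frac{\|\mathbf x\|^2}{2(1+\rho)}-\frac{S^2}{2\delta^2},\qquad S=\sum_jx_j,\qquad\delta^2=\frac{(1+\rho)\lambda}{\rho}.$$
Here $d\lambda\le\delta^2\le2d\lambda$, the density is at most $C/\delta$, and $E\|\nabla U\|^2\le C\delta^{-2}$.

We use four facts about log-concave densities.

1. Marginals of log-concave densities, including those of linear combinations, are log-concave (Prékopa, 1973).
2. A density on the line that is a log-concave function times $\exp\{-z^2/(2\delta^2)\}$ has variance at most $\delta^2$ (Brascamp and Lieb, 1976).
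3. For independent variables with log-concave densities, the conditional mean of each given their sum is nondecreasing in the sum (Efron, 1965).
4. A log-concave density in one or two dimensions with covariance matrix $\Gamma$ is at most $C(\det\Gamma)^{-1/2}$ (Lovász and Vempala, 2007).

**Proposition 1.** *There are constants $A>1$ and $0<\xi_0<1$, depending only on $d$, with the following property. Let $\xi=\varepsilon/\delta\le\xi_0$, and let $g(\mathbf x)=\boldsymbol\beta^T\mathbf x$ with $\beta_k=A^{-k}\xi^{1-u_k^*}$. If a rectangle $t$ has a concordant model $f$ and*
$$\operatorname{var}_t(f-g)\le4\varepsilon^2,\qquad E_t\|\nabla U\|^2\le4E\|\nabla U\|^2,\tag{3}$$
*then $P(\mathbf X\in t)\le C\delta^{d-1}\xi^\gamma$.*

**Proof.** We choose $A$ large and then $\xi_0$ small. The constants in (4)–(7) do not depend on either choice. Note that $\beta_k\ge A\beta_{k+1}>0$.

*Signs of the covariances.* In $t$, the density is a product of univariate log-concave functions times $\exp\{-S^2/(2\delta^2)\}$. By Facts 1 and 2, both $\operatorname{var}_t(S)$ and $\operatorname{var}_t(S\mid X_j,X_k)$ are at most $\delta^2$. Consequently
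$$D_{jk}=-\delta^{-2}\pi_{jk},\qquad\pi_{jk}=1-\delta^{-2}\operatorname{var}_t(S\mid X_j,X_k)\in[0,1].$$
By (2), $w_{jk}=-\operatorname{cov}_t(X_j,X_k)\ge0$. The factor involving $S$ does not affect conditional distributions given $S$. So Fact 3 gives $\operatorname{cov}_t(X_j,S)\ge0$, that is, $\sum_{k\ne j}w_{jk}\le v_j$.

*Predictors with reversed correlation.* By (3), $\|\nabla U\|\le C/\delta$ with conditional probability at least $1/2$. Start from such a point and move in the $j$th coordinate direction. The second derivative of $U$ lies between $-C\delta^{-2}$ and $-\delta^{-2}$. Thus $U$ never rises by more than $C$, and it falls by at most $C$ within distance $\delta$. The conditional density of $X_j$ on this line in $t$ is therefore at most $C/\min(h_j,\delta)$.

If $r_j<0$, the coefficient of $x_j$ in $f$ is at most zero. Conditioning on the other predictors and using (1), we obtain $4\varepsilon^2\ge c\beta_j^2\min(h_j,\delta)^2$. Now $\varepsilon/\beta_j=\delta A^j\xi^{u_j^*}$ and $u_j^*>0$. For small $\xi_0$ the minimum must therefore be $h_j$, and
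$$v_j\le C\varepsilon^2/\beta_j^2\le\delta^2/A\qquad\text{if }r_j<0.\tag{4}$$

*The total variance.* Since $r_k=\beta_kv_k-\sum_{j\ne k}\beta_jw_{jk}$, we have
$$\beta_kv_k\ge\sum_{j<k}\beta_jw_{jk}\ge A\beta_k\sum_{j<k}w_{jk}\qquad\text{if }r_k\ge0.\tag{5}$$
If $r_k<0$, then $\sum_{j<k}w_{jk}\le v_k\le\delta^2/A$. Hence $V=\sum_kv_k$ satisfies
$$V=\operatorname{var}_t(S)+2\sum_{j<k}w_{jk}\le\delta^2+2(V+d\delta^2)/A.$$
For large $A$ this gives
$$V\le\{1+1/(2d)\}\delta^2.\tag{6}$$

*A lower bound on the covariances.* We claim that
$$w_{jk}\ge c\,v_jv_k/\delta^2\qquad\text{if }V-v_j-v_k\le\{1-1/(2d)\}\delta^2.\tag{7}$$
If $w_{jk}\ge(v_jv_k)^{1/2}/2$, this follows from (6). Otherwise, by Fact 4, the density $q_j$ of $X_j$ in $t$ is at most $Cv_j^{-1/2}$, and that of $(X_j,X_k)$ is at most $C(v_jv_k)^{-1/2}$.

By Chebyshev's inequality, $q_j(X_j)\ge cv_j^{-1/2}$ except on an event of conditional probability at most $1/(8d)$. Where this holds, the conditional density of $X_k$ given $X_j$ is at most $Cv_k^{-1/2}$. The variable $F(Z)$ in (1) is uniform. So, for small $c$, we have $\tau_j\ge cv_j$ and $\tau_{k|j}\ge cv_k$ except on an event of conditional probability at most $1/(4d)$.

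On the other hand, the covariances are nonpositive, so
$$E_t\operatorname{var}_t(S\mid X_j,X_k)\le\operatorname{var}_t(S-X_j-X_k)\le V-v_j-v_k.$$
Thus $E_t\pi_{jk}\ge1/(2d)$, and the exceptional event contributes at most $1/(4d)$ to this mean. Now (2) gives (7).

*Conclusion.* Since $\sum_k\beta_kr_k=\operatorname{var}_t(g)>0$, there is a largest index $m$ with $r_m\ge0$. We show that (7) applies to every pair containing $m$. Let $v_l$ be the largest variance. If $v_l<\delta^2/(2d)$, then $V<\delta^2/2$ and (7) applies to all pairs.

Suppose instead that $v_l\ge\delta^2/(2d)$. Then $l\le m$ by (4), provided $A>2d$. Since $V-v_l\le(1-1/d)V$, inequality (6) shows that (7) applies to every pair containing $l$. If $l<m$, then (5) and (7) give $v_m/A\ge w_{lm}\ge cv_m/(2d)$, which is false for large $A$. Hence $l=m$, as required.

It follows from (5)–(7) that $v_k\le C\delta^2\beta_m/\beta_k$ for $k\le m$. For $k>m$ we have (4). With $A$ now fixed,
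$$v_k\le C\delta^2\xi^{u_k^*-u_m^*}\quad(k\le m),\qquad v_k\le C\delta^2\xi^{2u_k^*}\quad(k>m).$$
By Chebyshev's inequality, at least half the probability of $t$ lies in a rectangle of volume $C\prod_kv_k^{1/2}$. The density of $\mathbf X$ is at most $C/\delta$, so Lemma 2 gives
$$P(\mathbf X\in t)\le C\delta^{d-1}\xi^{K_m(\mathbf u^*)}\le C\delta^{d-1}\xi^\gamma.\qquad■$$

## 4. Prediction accuracy

### 4.1. *Splits on individual predictors*

Let $\mathcal M_\lambda$ be the class of models in which $\mathbf X\sim N(\mathbf 0,\Sigma)$, the matrix $\Sigma$ has unit diagonal and all eigenvalues at least $\lambda$, and $g(\mathbf x)=\boldsymbol\beta^T\mathbf x$ with $\max_k|\beta_k|\le1$. Let $L(\varepsilon,\lambda)$ be the smallest number such that every model in $\mathcal M_\lambda$ has a concordant tree with error at most $\varepsilon$ and at most that many leaves.

**Theorem 1.** *For $0<\varepsilon\le1$ and $0<\lambda\le1/2$,*
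$$c\le\frac{L(\varepsilon,\lambda)}{\varepsilon^{-\gamma}\max(\varepsilon,\sqrt\lambda)^{-(d-1-\gamma)}}\le C,$$
*where $c$ and $C$ depend only on $d$. The lower bound holds even if arbitrary partitions into rectangles are allowed.*

**Proof.** *Lower bound.* Put $\lambda'=\max(\lambda,\varepsilon^2/\xi_0^2)$. If $\lambda'>1/2$, then $\varepsilon$ is bounded below and the claim is trivial. Otherwise use the model of Proposition 1 with smallest eigenvalue $\lambda'$. It belongs to $\mathcal M_\lambda$, and it has $\varepsilon/\delta\le\xi_0$ and $\delta\le C\max(\varepsilon,\sqrt\lambda)$. If the error is at most $\varepsilon$, Markov's inequality shows that the leaves satisfying (3) have total probability at least $1/2$. Their number is therefore at least $c\delta^{-(d-1)}(\delta/\varepsilon)^\gamma$.

*Upper bound.* It suffices to obtain error $C\varepsilon$, because we can then rescale $\varepsilon$. Now let $\delta^2\in[\lambda,1]$ denote the smallest eigenvalue of $\Sigma$, with unit eigenvector $\mathbf w$. The entries of $\Sigma^{-1}$ are at most $\delta^{-2}$ in absolute value, so Lemma 3 applies to every rectangle with sides at most $\delta$. The variable $Z=\mathbf w^T\mathbf X/\delta$ is standard normal. Relabel the predictors so that $|w_d|\ge d^{-1/2}$, and put $\mu=\max(\varepsilon,\delta)$ and $R=1+\lceil\log(1/\varepsilon)\rceil$.

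Split on the first $d-1$ predictors so as to divide $[-R,R]^{d-1}$ into unit cubes. The remainder takes $2(d-1)$ leaves, in which we predict zero. There $|g(\mathbf x)|\le\sqrt d\,\varepsilon e^{2\|\mathbf x\|}$. For a unit cube with center $\mathbf z$, put $\varepsilon_{\mathbf z}=\varepsilon e^{\|\mathbf z\|}$. There are two cases.

(a) If $\varepsilon_{\mathbf z}\ge\delta$, divide the cube into $\lceil1/\varepsilon_{\mathbf z}\rceil^{d-1}$ equal cubes. Each defines a column that is unbounded in $x_d$. Fit the simple linear regression on $X_d$ in each column. Its conditional root mean squared error is at most $d\varepsilon_{\mathbf z}$.

(b) If $\varepsilon_{\mathbf z}<\delta$, form $\lceil1/\delta\rceil^{d-1}$ equal columns. Suppose that the axis of a column meets the plane $\mathbf w^T\mathbf x=0$ at $x_d=y$. Cut the column at $x_d=y+i\delta$ for $|i|\le I=\lceil\log(\delta/\varepsilon_{\mathbf z})\rceil$. For $0\le i<I$, apply Lemma 3 with $\xi=e^i\varepsilon_{\mathbf z}/\delta$ to the two pieces where $i\delta\le|x_d-y|\le(i+1)\delta$. Give the two unbounded pieces the index $i=I$, and fit the simple linear regression on $X_d$ in them. The conditional root mean squared error in a piece with index $i$ is at most $de^i\varepsilon_{\mathbf z}$, and $i\le\sqrt d\,|Z|+d$ throughout that piece. Summing a geometric series shows that each column has at most $C(\delta/\varepsilon_{\mathbf z})^\gamma$ leaves.

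In both cases the unit cube yields at most $C\{1+\varepsilon_{\mathbf z}^{-\gamma}\mu^{-(d-1-\gamma)}\}$ leaves. Since $\sum_{\mathbf z}e^{-\gamma\|\mathbf z\|}\le C$, $R^{d-1}\le C\varepsilon^{-\gamma}$ and $\max(\varepsilon,\sqrt\lambda)\le\mu\le1$, the total has the stated bound. The squared error is at most $C\varepsilon^2E\exp(4\|\mathbf X\|+2\sqrt d\,|Z|)\le C\varepsilon^2$. ■

The lower bounds in Table 1 follow by taking $\Sigma$ to be the identity and all $\beta_k=1$. Each omitted predictor then adds its variance to the squared error in a leaf. A leaf with $r$ regressors and squared error at most $2\varepsilon^2$ thus has probability at most $C\varepsilon^{d-r}$, and such leaves carry at least half the probability.

At the other extreme, using case (a) for every cube gives a one-regressor tree with $C\varepsilon^{-(d-1)}$ leaves. Theorem 1 shows that no concordant method improves this worst-case order when $\lambda\le\varepsilon^2$.

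The power $\varepsilon^{-\gamma}$ arises from coefficients of widely different sizes, chosen according to $\varepsilon$. The cost of collinearity does not need such a choice. The single coefficient vector given by $\xi=\xi_0$ in Proposition 1 requires $c\lambda^{-(d-1)/2}$ leaves whenever $\varepsilon\le\xi_0\sqrt\lambda$.

### 4.2. *Splits on a linear combination*

A propensity score lets one stratify on a single variable to study one treatment (Rosenbaum and Rubin, 1983). For the weaker purpose of correcting signs, one variable can serve all the predictors at once.

**Theorem 2.** *(a) For every model in $\mathcal M_\lambda$, there is a linear combination $Z$ of the predictors and a partition of its range into at most $21d/\lambda$ intervals, in each of which $g$ itself is concordant.*

*(b) There is an absolute constant $c_0>0$ with the following property. For every even $d$, some model in $\mathcal M_{1/2}$ requires at least $2^{d/4}$ leaves in any concordant tree that splits on individual predictors and has squared error at most $c_0\operatorname{var}\{g(\mathbf X)\}$.*

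**Proof.** (a) Assume $\boldsymbol\beta\ne\mathbf0$. Choose $\mathbf s\in\{-1,1\}^d$ with $\mathbf s^T\boldsymbol\beta=\|\boldsymbol\beta\|_1$, and put
$$\kappa=\frac{\|\boldsymbol\beta\|_1}{\mathbf s^T\Sigma^{-1}\mathbf s}\ge\frac{\lambda\|\boldsymbol\beta\|_1}{d},\qquad T=\kappa\,\mathbf s^T\Sigma^{-1}\mathbf X,\qquad Z=g(\mathbf X)-T.$$
Then $\operatorname{cov}(\mathbf X,T)=\kappa\mathbf s$ and $\operatorname{cov}(Z,T)=0$. If $Z$ vanishes identically, no split is needed. Otherwise $T$ and the residual of $\mathbf X$ on $Z$ are jointly independent of $Z$. In a node defined by an interval of $Z$, the vector of covariances with $Y$ is therefore
$$\kappa\mathbf s+\omega\operatorname{cov}(\mathbf X,Z)=(1-\omega)\kappa\mathbf s+\omega\Sigma\boldsymbol\beta,\qquad\omega=\frac{\operatorname{var}_t(Z)}{\operatorname{var}(Z)}.$$
Each entry of $\Sigma\boldsymbol\beta$ is at most $\|\boldsymbol\beta\|_1$ in absolute value. So the signs are those of $\mathbf s$ if $\omega\le\lambda/(3d)$.

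Standardize $Z$, put $k=\lceil(6d/\lambda)^{1/2}\rceil$, and cut at the multiples of $1/k$ in $[-k,k]$. A bounded interval has $\omega\le1/(4k^2)$. In either tail, the excess of $|Z|$ over $k$ is stochastically smaller than an exponential variable with mean $1/k$, so $\omega\le2/k^2$. There are $2k^2+2\le21d/\lambda$ intervals.

(b) Take the two-predictor model of Proposition 1 with $\lambda=1/2$. Fix $\varepsilon$ so small that the probability bound there is at most $1/2$. Let $\mathbf X$ consist of $d/2$ independent copies of this pair, and let $g$ be the sum of their regression functions. Choose $c_0$ so that $c_0\operatorname{var}(g)=d\varepsilon^2/2$. This choice does not depend on $d$.

A leaf $t$ is a product of planar rectangles $t_i$, and the pairs remain independent in it. Its model is concordant for each pair, and its squared error is at least the sum of the variances of the pairs' errors. Consider the leaf containing $\mathbf X$. By Markov's inequality, the expected number of pairs violating the first condition in (3) is at most $d/8$, and the same holds for the second condition. So on average at least $d/4$ of the $t_i$ have probability at most $1/2$. The entropy of the leaf is thus
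$$E\sum_i\log\{1/P(t_i)\}\ge(d/4)\log2,$$
and it cannot exceed the logarithm of the number of leaves. ■

### 4.3. *Nonlinear regression functions*

Now let $\mathbf X$ take values in $[0,1]^d$. For $1<s\le2$, let $\mathcal G_s$ consist of the differentiable functions with $|g|\le1$, $|\partial_jg|\le1$ and $\|\nabla g(\mathbf x)-\nabla g(\mathbf y)\|\le\|\mathbf x-\mathbf y\|^{s-1}$. For $0<\alpha\le1$, let $\mathcal P_\alpha$ consist of the densities with $1/2\le p\le2$ and $|p(\mathbf x)-p(\mathbf y)|\le\|\mathbf x-\mathbf y\|^\alpha$. Define $L_{s,\alpha}(\varepsilon)$ as in Section 4.1, with the worst case taken over these two classes.

**Theorem 3.** *Let $0<\varepsilon\le1$.*

*(a) If $\alpha\ge s-1$, then $c\varepsilon^{-d/s}\le L_{s,\alpha}(\varepsilon)\le C\varepsilon^{-d/s}$. The lower bound also holds for piecewise linear trees with no sign constraint.*

*(b) If $\alpha<s-1$, then*
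$$L_{s,\alpha}(\varepsilon)\ge c\,\varepsilon^{-\{d+\lfloor d/2\rfloor(s-1-\alpha)/3\}/s}.$$

*(c) If $d=2$, the bound in (b) is attained up to a constant factor.*

**Proof.** We may assume that $\varepsilon$ is small. Throughout, $h$ is the reciprocal of an integer and is of order $\varepsilon^{1/s}$. Put $\xi=h^{s-1}$ and $\eta=h^\alpha$.

*Upper bound in (a).* Use cubes of side $h$. In each, the density is constant up to a factor $1+O(\eta)$. With $\boldsymbol\beta$ the gradient of $g$ at the center,
$$g(\mathbf x)=\beta_0+\boldsymbol\beta^T\mathbf x+O(h\xi),\qquad v_j\ge ch^2,\qquad|\operatorname{cov}_t(X_j,X_k)|\le Ch^2\eta\quad(j\ne k).\tag{8}$$
Hence $r_j/v_j=\beta_j+O(\xi+\eta)$. The model
$$E_tY+\sum_j(r_j/v_j)(x_j-E_tX_j)\tag{9}$$
is concordant and has error at most $Ch(\xi+\eta)\le Ch^s$.

*Lower bounds.* First let $\alpha<s-1$. Take $h^s$ between $A\varepsilon$ and $2A\varepsilon$ for a large constant $A$, and put $b=\eta^{1/3}\xi^{2/3}$. Then $b/\xi\to\infty$ as $\varepsilon\to0$. Define
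$$g(\mathbf x)=c_1\sum_{k=1}^dh^s\cos\frac{2\pi x_k}h+c_1\sum_{i\le d/2}(x_{2i-1}+bx_{2i}),$$
$$p(\mathbf x)\propto\prod_{i\le d/2}\exp\left(c_1\eta\cos\frac{2\pi x_{2i-1}}h\cos\frac{2\pi x_{2i}}h\right).$$
For small $c_1$, not depending on $h$, these belong to $\mathcal G_s$ and $\mathcal P_\alpha$.

The set where $\sin(2\pi x_{2i-1}/h)\sin(2\pi x_{2i}/h)\le-1/2$ for all $i$ has probability at least some $c_2>0$. In a tree with error at most $\varepsilon$, consider the leaves that meet this set and have conditional squared error at most $2\varepsilon^2/c_2$. They have total probability at least $c_2/2$. Let $t$ be one of them.

On any interval of length at least $h/100$, the root mean squared distance of $\cos(2\pi x/h)$ from the linear functions is bounded below by an absolute constant. For lengths up to $h/50$ this follows from compactness and periodicity, and longer intervals can be subdivided. Since $1/2\le p\le2$, all sides of $t$ are shorter than $h/100$ if $A$ is large. This argument does not use concordance. Applied with uniform $p$ and only the cosine terms of $g$, it proves the lower bound in (a).

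The pairs are independent in $t$, so consider the first. Throughout $t$ we now have $\partial_1\partial_2\log p\le-c\eta/h^2$. By (1) and (2), the derivative of $E_t(X_2\mid X_1=x)$ is at most $-c\eta h_2^2/h^2$. Also $g$ is additive, with $\partial_1g\ge c_1/2$ and $c_1b/2\le\partial_2g\le2c_1b$. It follows that
$$r_2\le h_2^2(Cb-c\eta h_1^2/h^2).$$
If $r_2\ge0$, then $h_1\le Ch(b/\eta)^{1/2}$. If $r_2<0$, the coefficient of $x_2$ in the leaf model is at most zero. The squared error in $t$ is then at least $cb^2h_2^2$, so $h_2\le Ch\xi/b$. In either case $h_1h_2\le Ch^2(\xi/\eta)^{1/3}$. Multiplying over the pairs gives $P(\mathbf X\in t)\le Ch^d(\xi/\eta)^{\lfloor d/2\rfloor/3}$, which proves (b).

*Upper bound in (c).* Rescale a square of side $h$ to the unit square, condition on it, and divide $g$ by $h$. The density is $1+O(\eta)$, and the regression function is linear up to $O(\xi)$. After reflection and relabeling, its slopes satisfy $1\ge\beta_1\ge\beta_2\ge0$. It suffices to obtain error $C\xi$ with $C(\eta/\xi)^{1/3}$ leaves.

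Let $A$ be a large constant and again put $b=\eta^{1/3}\xi^{2/3}\ge\xi$. If $\beta_2\le Ab$, divide the range of $x_2$ into $\lceil b/\xi\rceil$ equal parts and regress on $X_1$ alone. This meets both requirements.

Suppose that $\beta_2>Ab$. We split on $X_1$, placing the cuts so that the covariance of the predictors cannot be very negative. Let $F$ be the distribution function of $X_1$, and define
$$H(y)=\int_0^y[E\{X_2\mid X_1=F^{-1}(z)\}-1/2]\,dz.$$
This function has Lipschitz constant $C\eta$. For a strip $t=\{a<X_1\le a'\}$, let $\ell$ be the chord of $H$ over $[F(a),F(a')]$. Integration by parts gives
$$P(t)\operatorname{cov}_t(X_1,X_2)=-\int_a^{a'}(H-\ell)\{F(x)\}\,dx.\tag{10}$$

Let $k=\lceil A(\eta\beta_1/\beta_2)^{1/2}\rceil\le C(\eta/\xi)^{1/3}$, and let $\bar H$ be the least concave majorant of $H$. Cut $[0,1]$ at the multiples of $1/k$ and wherever the slope of $\bar H$ crosses a multiple of $\eta/k$. This gives at most $Ck$ intervals, on each of which $\bar H$ exceeds its chord by at most $\eta/k^2$.

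If $\bar H>H$ at a cut point, replace that point by the endpoints of the maximal interval around it on which $\bar H>H$. The majorant is linear on such an interval, and every other new interval lies within an old one. Since $H=\bar H$ at all the new cut points, $H$ exceeds its own chords by at most $\eta/k^2$.

Finally, round the cut points to the nearest multiples of $k^{-2}$ and discard duplicates. By the Lipschitz bound, $H$ now exceeds its chords by at most $C\eta/k^2$. By (10), the corresponding strips satisfy
$$h_1\ge c/k^2,\qquad\operatorname{cov}_t(X_1,X_2)\ge-C\eta/k^2,$$
with constants that do not depend on $A$.

In each strip, $r_2\ge c\beta_2-C\beta_1\eta/k^2-C\xi$, which is positive if $A$ is large. Once $A^2\eta\le1$, we also have $\beta_1h_1\ge c\beta_2$. For small $\eta$, therefore,
$$r_1\ge h_1(c\beta_1h_1-C\beta_2\eta-C\xi)\ge h_1(c\beta_1h_1/2-C\xi).$$
If $r_1>0$, use the slopes $(\beta_1,\beta_2)$. Otherwise $\beta_1h_1\le C\xi$, and we use $(0,\beta_2)$. With a suitable intercept, the model is concordant and has error at most $C\xi$. ■

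Without the sign constraint, $C\varepsilon^{-d/s}$ leaves suffice for every density, by Taylor's theorem. Concordance thus makes the worst-case size depend on the smoothness of the design. A similar distinction separates kernel averages from local linear smoothers (Fan, 1992).

## 5. Asymptotic behavior of regression estimates

We now show that agreement of signs can hold exactly in the sample without slowing the rate of convergence. Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$. Divide $[0,1]^d$ into cubes of side $h=1/\lceil n^{1/(2s+d)}\rceil$. In each cube, let $\hat a_j$ be the slope of the simple linear regression of $Y$ on $X_j$, and fit the sample version of (9),
$$\bar Y+\sum_j\hat a_j(x_j-\bar X_j).$$
Undefined quantities are set to zero. Each coefficient has the sign of the sample correlation in its leaf, and it can be read directly from the corresponding scatterplot. Let $\hat g$ be the fitted value truncated to $[-1,1]$.

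**Theorem 4.** *If $g\in\mathcal G_s$, $p\in\mathcal P_\alpha$, $\alpha\ge s-1$ and $\operatorname{var}(Y\mid\mathbf X)\le\sigma^2$, then*
$$E\int(\hat g-g)^2p\le C(1+\sigma^2)\,n^{-2s/(2s+d)}.$$

**Proof.** Fix a leaf $t$. Let $N_t$ be its number of observations, and let $\hat v_j$ and $\hat v_{jk}$ be the sample variances and covariances of the predictors, with divisor $N_t$. By the Chernoff and Hoeffding inequalities, $N_t\ge nh^d/4$ and all $\hat v_j\ge ch^2$, except with probability at most $C\exp(-cnh^d)$. On the exceptional event, $|\hat g-g|\le2$.

Outside that event, the untruncated fit at $\mathbf x\in t$ is a linear combination of the responses with weights at most $C/N_t$ in absolute value. Given the predictors, the noise contributes variance at most $C\sigma^2/N_t$, and the remainder in (8) contributes bias at most $Ch^s$. The linear part in (8) is reproduced with error
$$\sum_j\sum_{k\ne j}\beta_k(\hat v_{jk}/\hat v_j)(x_j-\bar X_j).$$
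By (8), $E(\hat v_{jk}^2\mid N_t)\le Ch^4(h^{2\alpha}+1/N_t)$. Truncation does not increase the error. Hence
$$E\{\hat g(\mathbf x)-g(\mathbf x)\}^2\le C\left\{h^{2s}+h^{2+2\alpha}+\frac{1+\sigma^2}{nh^d}\right\}$$
uniformly in $\mathbf x$. The result follows from $1+\alpha\ge s$ and the choice of $h$. ■

No estimate has a better worst-case rate over $\mathcal G_s$, even with uniform predictors and normal errors (Stone, 1982).

## 6. Conclusions

Kim *et al.* (2007) proposed partitioning as a way to obtain regression models that are both interpretable and accurate. If interpretability means freedom from sign contradictions, its cost can be measured. In the normal linear model with bounded collinearity, the worst-case cost is of order $\varepsilon^{-\gamma}$ leaves. For $d\ge3$ this is of smaller order than the cost of limiting each leaf to two regressors. With unrestricted collinearity, the one-regressor trees that they considered already achieve the best worst-case order among concordant trees. For nonlinear regression functions with $1<s\le2$ and a sufficiently smooth positive density, concordance changes neither the order of the tree size nor the minimax rate.

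Theorems 1–3 describe the best possible trees for a known distribution. They do not show that a greedy algorithm will find such trees from data. We have also not determined the exact order in Theorem 3(b) when $d\ge3$. The concave majorant controls one covariance at a time, and with more predictors each cut must control several.
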